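# Optimal Sample Complexity for Password Composition Policies with Positive Rules and a Fixed Number of Guesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocki, Komanduri, Procaccia and Sheffet (2013) studied how to choose a union of $m$ sets of allowed passwords so as to minimize the success probability of an attacker with $k$ guesses. Users rank passwords arbitrarily, and the designer can only sample their choices. For $k=1$, their algorithm comes within $\epsilon$ of the optimum with probability $1-\delta$ using $O(m\log(m/\delta)/\epsilon^2)$ samples. For other constant $k$ they sketch a polynomial bound.

We show that for every fixed $k$ the sample complexity is $\Theta(m^k\log(1/\delta)/\epsilon^2)$, for large $m$ and small $\epsilon,\delta$. If a fixed approximation factor $c\ge1$ is also allowed, the optimal exponent of $m$ in the same regime is exactly $\lceil k/c\rceil$. Finally, when $k$ is part of the input, no polynomial-time algorithm achieves a constant factor unless P = NP, which answers a question of Blocki et al.

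## 1. Introduction

An administrator has a list of acceptable ways to build a password: make it long, include two symbols, avoid dictionary words, and so on. She must decide which of these options to offer. Withdrawing an option removes some weak passwords, but the displaced users may all move to the same new one. She therefore runs a study in which each participant sees one policy and picks one password. Participants are expensive, and there are exponentially many policies. This leads to our question:

> *How many participants are needed to find a nearly optimal policy against an attacker who is locked out after $k$ guesses?*

Blocki et al. [2013] proved that for constant $k$ a polynomial number suffices, whatever the size of the password space. We give an algorithm that needs fewer participants, and prove that its sample complexity is optimal for each fixed $k$.

### 1.1 The Model

We use the setting of the main theorem of Blocki et al.

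**Goal.** We minimize the total probability of the $k$ most popular passwords. A $(c,\epsilon)$-approximation is a policy whose value is at most $c\cdot\mathrm{OPT}+\epsilon$.

**User model.** In the *ranking model*, a user draws a preference order from an arbitrary unknown distribution and takes her favorite allowed password.

**Policy structure.** We are given $m$ *positive rules*, each a set of passwords. A policy allows the union of some of them.

### 1.2 Our Results

Our main result (Theorem 4.1) is an algorithm that, for any $k$ and any $0<\epsilon\le\gamma\le1$, finds a $(1+\gamma,\epsilon)$-approximation with probability $1-\delta$ from
$$O\left(\binom{m+k}{k}\frac{k}{\gamma\epsilon}\log\frac{k\gamma}{\epsilon\delta}\right)$$
samples. Table I lists its consequences next to our lower bounds, which apply to adaptive algorithms with unlimited computation.

**Table I.** Sample complexity for fixed $k$ and $c$, with $d=\lceil k/c\rceil$. Constants depend on $k$ and $c$. The lower bounds assume $\delta\le1/8$, large $m$, and small $\epsilon$ and $\gamma$.

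| Guarantee | Upper bound (Thm 4.1, Cor 4.6) | Lower bound (Thms 5.2, 5.3) |
|---|---|---|
| $(1,\epsilon)$ | $m^k\epsilon^{-2}\log\frac1\delta$ | $m^k\epsilon^{-2}\log\frac1\delta$ |
| $(1+\gamma,\epsilon)$, $\gamma\ge\epsilon$ | $m^k(\gamma\epsilon)^{-1}\log\frac{\gamma}{\epsilon\delta}$ | $m^k(\gamma\epsilon)^{-1}\log\frac1\delta$ |
| $(c,\epsilon)$, $k/c$ not an integer | $m^d\epsilon^{-1}\log\frac1{\epsilon\delta}$ | $m^d\epsilon^{-1}\log\frac1\delta$ |
| $(c,\epsilon)$, $c>1$, $k/c$ an integer | $m^d\epsilon^{-2}\log\frac1\delta$ | $m^d\epsilon^{-1}\log\frac1\delta$ |

The first row is the problem treated by Blocki et al. For $k=1$ we remove the factor $\log m$ from their bound. For larger $k$ they do not specify their polynomial. Their sketch tries every $k$-subset of a list of up to order $mk/\epsilon$ passwords, with up to $m$ elimination steps per subset. A direct count gives order $m^{k+1}/\epsilon^k$ steps for each guessed probability threshold, before paying for estimation. Our algorithm examines $O(m^k)$ policies, independently of $\epsilon$.

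The second row shows that a small constant relative error reduces the dependence on $1/\epsilon$ from quadratic to nearly linear. The last two rows determine the exponent of $m$ for every approximation factor.

We also consider the full-information problem, in which all rankings are given. Blocki et al. asked whether a constant factor can be achieved efficiently when $k$ is part of the input. Theorem 3.1 shows that it cannot unless P = NP. It also excludes every computable ratio $o(k)$ unless FPT = W[1].

### 1.3 Related Work

The closest work is that of Blocki et al. [2013]. From it we take the monotonicity inequality (1), the repeated elimination of popular passwords, and the idea of exempting a few passwords from elimination. For large $k$ they proved NP-hardness of exact optimization, and hardness for some constant factor under the Unique Games Conjecture. Later papers study password choice as a game [Khouzani et al. 2015] or compare policies using password datasets [Johnson et al. 2020; Blocki and Liu 2023]. We know of no subsequent improvement to the sampling theorem.

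Several of our tools come from best-arm identification. Even-Dar et al. [2006] introduced median elimination, which we use as our last step. Assadi and Wang [2020] and Jin et al. [2021] avoid a logarithmic union-bound cost when arms arrive in a stream. The latter combine tests that lengthen with a counter and randomization that controls their cost. Our elimination routine uses the same two ingredients, in a setting where each decision changes the distribution being sampled. Measuring error relative to a probability plus an offset is standard in learning theory [Haussler 1992].

Our lower bounds use the change-of-measure method of Mannor and Tsitsiklis [2004] and Kaufmann et al. [2016]. For $k=1$, the bound in the first row has the familiar best-arm form. Hiding a parity among otherwise uniform bits is also a standard device. Chierichetti et al. [2024] use locally indistinguishable distributions to prove lower bounds for *learning* ranking models from small menus. Here the task is optimization, and every policy may be queried.

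## 2. The Ranking Model with Positive Rules

Let $\mathcal P$ be a finite password space and let $R_1,\dots,R_m\subseteq\mathcal P$ be nonempty rules. A *policy* is a nonempty set $S\subseteq[m]$. It allows the passwords in $\mathcal A_S=\bigcup_{i\in S}R_i$.

A user draws a ranking of $\mathcal P$ from a distribution $\mathcal D$. We write $P_S(w)$ for the probability that $w$ is her highest-ranked member of $\mathcal A_S$. A user keeps her password under a stricter policy as long as it is still allowed, so
$$P_S(w)\le P_{S'}(w)\qquad\text{whenever }S'\subseteq S\text{ and }w\in\mathcal A_{S'}.\tag{1}$$

We may assume $|\mathcal P|\ge k$, by adding passwords that belong to no rule. Define
$$p(k,S)=\max_{W\subseteq\mathcal P,\ |W|=k}P_S(W),\qquad \mathrm{OPT}=\min_Sp(k,S),$$
and fix an optimal policy $S^*$. A policy $S$ is a $(c,\epsilon)$*-approximation* if $p(k,S)\le c\cdot\mathrm{OPT}+\epsilon$. It is a $c$*-approximation* if this holds with $\epsilon=0$.

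A sampling algorithm can test whether $w\in R_i$, and can draw an independent sample from $P_S$ for any adaptively chosen $S$. Its sample complexity is the largest number of samples it ever draws.

When we construct an instance, we give only an initial segment of each ranking. The segment always ends with a password that belongs to every rule, so the rest of the ranking is irrelevant.

## 3. Complexity Results: Hardness of Approximation for Large $k$

In this section the input consists of $k$, the rules, and the complete rankings of $n$ equally likely users.

The average of the $d$ largest probabilities is nonincreasing in $d$. Hence
$$p(d,S)\le p(k,S)\le\frac kd\,p(d,S)\qquad(1\le d\le k).\tag{2}$$
The exact algorithm of Blocki et al. for $d$ guesses therefore gives a polynomial-time $(k/d)$-approximation for any constant $d\le k$. We show that linear growth of the ratio is unavoidable unless FPT = W[1].

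We use two known results.

- Approximating Set Cover within any constant factor is NP-hard. In fact, so is a factor $(1-\xi)\ln|U|$, for universe $U$ and any fixed $\xi>0$ [Dinur and Steurer 2014].
- Suppose FPT ≠ W[1], and let $f$ and $F$ be computable. No algorithm running in time $f(t)\cdot\mathrm{poly}$ finds a dominating set of size at most $F(t)\cdot t$ in every graph that has one of size $t$ [Karthik C. S. et al. 2019].

Here "poly" denotes a fixed polynomial in the input size.

**Theorem 3.1.** *In the ranking model with positive rules:*

*(a) Unless P = NP, there is no polynomial-time $c$-approximation algorithm for any constant $c$.*

*(b) Unless FPT = W[1], there is no $g(k)$-approximation algorithm running in time $f(k)\cdot\mathrm{poly}$, for any computable $f,g:\mathbb N\to\mathbb N$ with $g(k)=o(k)$.*

*Proof.* Given sets $C_1,\dots,C_m$ covering a nonempty universe $U$, and an integer $k$, create the following users.

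- For each $i\in[m]$ there are $k$ users. Each such user $u$ ranks $a_i$ first and a private password $y_u$ second.
- For each $e\in U$ there are $k^2$ users. Each such user $u$ first ranks private passwords $z_{u,i}$, one for each $i$ with $e\in C_i$, and then a common password $b$.

Rule $R_i$ consists of $a_i$, $b$, every $y_u$, and every $z_{u,i}$ with second index $i$.

Suppose $S$ is a cover of size at most $t$. Then nobody chooses $b$, at most $t$ passwords have $k$ users each, and every other password has at most one user. Hence $\mathrm{OPT}\le(tk+k)/n\le2tk/n$.

If $S$ is not a cover, at least $k^2$ users choose $b$. If $|S|\ge k$, then $k$ of the passwords $a_i$ together have $k^2$ users. In both cases $p(k,S)\ge k^2/n$. So if a cover of size $t$ exists and $2tg<k$, every $g$-approximation is a cover of size less than $k$.

For (a), assume $c$ is an integer. Try each $t\le m$ with $k=2ct+1$ and return the smallest cover found. This approximates Set Cover within $2c$.

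For (b), let the $C_i$ be the closed neighborhoods of a graph, and let $k(t)$ be the least $k$ with $2t\,g(k)<k$. This number exists and is computable. If the graph has a dominating set of size $t$, we find one of size less than $k(t)$, in time bounded by a computable function of $t$ times a polynomial. ∎

## 4. Optimal Sampling Algorithms

Our algorithm rests on two ideas.

1. **Ban or keep.** When we meet a popular password, we explore both banning it and exempting it from later bans. At most $k-1$ exemptions turn out to be needed, so the search visits fewer than $\binom{m+k}{k}$ policies. No probabilities have to be guessed.
2. **Occasional long tests.** A password allowed by $S^*$ has many chances to be banned by mistake. Instead of making every estimate reliable enough for a union bound, we count how often each password has been nominated for a ban. Repeated nominations trigger longer tests, which are held with correspondingly smaller probability.

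Fix $0<\epsilon\le\gamma\le1$ and $0<\delta\le1/2$, and set
$$\alpha=\frac\gamma{24},\qquad\lambda=\frac{\epsilon}{k\gamma}\le1,\qquad\beta=\frac{\delta}{200k},\qquad s=\left\lceil\frac{16}{\alpha^2\lambda}\ln\frac1{\lambda\beta}\right\rceil.$$
A *batch* is $s$ samples. We measure probabilities and policies by the *scores*
$$\sigma(p)=\frac1\alpha\ln\Big(1+\frac p\lambda\Big),\qquad V(S)=\frac1\alpha\ln\big(p(k,S)+k\lambda\big).$$

For the current policy $S$ and a set $G$ of exempt passwords, let $\sigma_w=\sigma(P_S(w))$ and $M=\max_{w\notin G}\sigma_w$. The quantities $\hat\sigma_w$, $\hat M$ and $\hat V$ are defined in the same way from the empirical distribution of the latest draw.

We also use a stop symbol $\bot$. It has probability zero and score zero, and banning it deactivates every rule.

**Algorithm 1: NominateAndTest$(S,G)$**

```
n_w ← 0 for every password w and for w = ⊥      (stored implicitly)
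while S ≠ ∅:
    Screen: draw one batch from P_S
    if M̂ > 4 then w ← a password outside G with σ̂_w = M̂
    else w ← ⊥                                   (w is nominated)
    n_w ← n_w + 1;  ℓ ← ⌈√n_w⌉
    with probability 1/ℓ:
        Test: draw ℓ fresh batches from P_S and recompute σ̂, M̂
        if σ̂_w ≥ M̂ − 6 and (w = ⊥ or σ̂_w ≥ 2):    (w passes)
            record the pair (S, w)
            remove from S every rule containing w (all rules if w = ⊥)
return the recorded pairs
```

**Algorithm 2: BanOrKeep**

```
procedure Explore(S, G):
    for each pair (S', w) returned by NominateAndTest(S, G):
        append S' to Candidates
        if w ≠ ⊥ and |G| < k − 1 then Explore(S', G ∪ {w})

L ← binom(m + k, k);  Candidates ← empty list
run Explore([m], ∅); if it would exceed 3L batches, stop and return [m]
for i = 1, 2, ... while Candidates has more than one entry:
    compute V̂ for each entry from i^5 fresh batches
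    keep the half of the entries (rounded up) with the smallest V̂
return the remaining entry
```

**Theorem 4.1.** *For all $m,k\ge1$, $0<\epsilon\le\gamma\le1$ and $0<\delta\le1/2$, Algorithm 2 returns a $(1+\gamma,\epsilon)$-approximation with probability at least $1-\delta$. It always draws*
$$O\left(\binom{m+k}{k}\frac{k}{\gamma\epsilon}\log\frac{k\gamma}{\epsilon\delta}\right)$$
*samples, with an absolute implied constant, and its running time is polynomial in this bound.*

We need a tail bound that is proportional to the probability being estimated, so that it can be summed over all passwords. Its proof is in the appendix.

**Claim 4.2.** *Let $0<u\le1$ and $\ell\ge1$. If $\hat p$ is the mean of at least $\ell s/u^2$ independent Bernoulli$(p)$ variables, then*
$$\Pr\big[|\sigma(\hat p)-\sigma(p)|\ge u\big]\le p\,\beta^\ell.$$

Call a screen or test *accurate* if $|\hat\sigma_w-\sigma_w|<1$ for every $w$. By Claim 4.2 and a union bound, a draw of $\ell$ batches is inaccurate with probability at most $\beta^\ell$.

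Sections 4.1 and 4.2 analyze a single call to Algorithm 1, ignoring the cap of $3L$ batches.

### 4.1 Elimination: Sample Cost

**Claim 4.3.** *A call to Algorithm 1 with $|S|=r$ terminates almost surely. It draws at most $2r+X$ batches, where $X\ge0$ and $\mathbb E X\le28\beta r$.*

*Proof.* A nominated password appeared in the screen, so it belongs to an active rule. Each pass therefore removes at least one rule, and no password passes twice. The symbol $\bot$ also passes at most once.

We first check that the nominee passes whenever its screen and test are both accurate. In that case every estimated score changes by less than 2 between the two draws, and so does $\hat M$. If $w\ne\bot$, the test has $\hat\sigma_w>2$ and $\hat\sigma_w>\hat M-4$. If $w=\bot$, the test has $\hat M<6$. Either way $w$ passes.

Now truncate the call after a fixed number of rounds, so that all expectations are finite. Call a round *fresh* if its nominee has not been nominated before, and a *repeat* otherwise. Let $T$ count all rounds, $Z$ the fresh rounds without a pass, and $Y$ the repeat rounds. Then
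$$T\le r+Z+Y.$$
A fresh round always holds a test, so it can lack a pass only if its screen or test is inaccurate. Thus $\mathbb EZ\le2\beta\,\mathbb ET$.

Let $Q$ be the sum of $\ell$ over the repeat rounds that end in a pass. Conditioned on the history through its screen, a repeat round with an accurate screen contributes at least $\ell\cdot\frac1\ell(1-\beta)$ to $Q$ in expectation. The expected number of inaccurate screens is at most $\beta\,\mathbb ET$. Therefore
$$\mathbb EQ\ge(1-\beta)\,\mathbb EY-\beta\,\mathbb ET.$$

For an upper bound on $Q$, suppose $w$ passes at its $n$th nomination, with $n\ge2$. Then $w$ contributes $1$ to $Z$ and $n-1$ to $Y$. Its contribution to $Q$ is $\lceil\sqrt n\rceil\le2+(n-1)/2$. Hence $Q\le2Z+Y/2$.

Combining the two bounds gives
$$\left(\tfrac12-\beta\right)\mathbb EY\le2\,\mathbb EZ+\beta\,\mathbb ET\le5\beta\,\mathbb ET.$$
As $\beta\le1/200$, we get $\mathbb E(Z+Y)\le13\beta\,\mathbb ET$, and then $\mathbb ET\le r/(1-13\beta)\le1.07r$.

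Fresh rounds with a pass use at most $2r$ batches in total. Let $X$ count the batches used in all other rounds. Every fresh round costs exactly two batches. A repeat round costs $1+\ell\cdot\frac1\ell=2$ batches in conditional expectation. So $\mathbb EX=2\,\mathbb E(Z+Y)\le28\beta r$.

None of these bounds depends on the truncation point, so monotone convergence completes the proof. ∎

### 4.2 Elimination: Preserving the Optimal Policy

Call a recorded pair $(S',w)$ *critical* if $w\in\mathcal A_{S^*}\cup\{\bot\}$.

**Claim 4.4.** *Suppose Algorithm 1 is called with $S\supseteq S^*$. Almost surely it records a critical pair, and the first such pair $(S',w)$ has $S'\supseteq S^*$. With probability at least $1-31\beta$, this pair also satisfies*
$$P_{S'}(v)+\lambda\le e^{8\alpha}\big(P_{S'}(w)+\lambda\big)\qquad\text{for every }v\notin G.\tag{3}$$

*Proof.* A noncritical pass removes no rule of $S^*$, and eventually all rules are removed. This proves the first assertion.

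Inequality (3) says that $\sigma_w\ge M-8$. So consider a test of $\ell$ batches under a policy $S$, for a nominee with $\sigma_w<M-8$. We claim that
$$\Pr[w\text{ passes}]\le\begin{cases}14\,P_S(w)\,\beta^\ell&\text{if }w\ne\bot,\\ \beta^\ell&\text{if }w=\bot.\end{cases}\tag{4}$$

If $w\neq\bot$ and $\sigma_w\le1$, passing requires $\hat\sigma_w\ge2\ge\sigma_w+1$, and Claim 4.2 gives (4).

Otherwise, let $v\notin G$ attain $M$, and define $p'$ by $\sigma(p')=\sigma_w+8$. Then $p'<P_S(v)\le1$. A pass implies $\hat\sigma_v\le\hat\sigma_w+6$, and hence
$$\hat\sigma_w\ge\sigma_w+1\qquad\text{or}\qquad\hat\sigma_v\le\sigma(p')-1.$$
The first event has probability at most $P_S(w)\beta^\ell$. The number of occurrences of $v$ stochastically dominates a binomial variable with parameter $p'$, so the second event has probability at most $p'\beta^\ell$. This proves (4) for $w=\bot$. In the remaining case $\sigma_w>1$, and
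$$\frac{p'}{P_S(w)}=e^{8\alpha}+\frac{e^{8\alpha}-1}{e^{\alpha\sigma_w}-1}\le\sum_{j=0}^8e^{j\alpha}\le9e^{1/3}<13,$$
which again gives (4).

For each $w\in\mathcal A_{S^*}\cup\{\bot\}$ and each $n$, at most one round is the $n$th nomination of $w$. That round holds a test with probability $1/\ell$, where $\ell=\lceil\sqrt n\rceil$. While $S\supseteq S^*$, inequality (1) lets us replace $P_S(w)$ in (4) by $P_{S^*}(w)$, and these numbers sum to 1. Exactly $2\ell-1$ values of $n$ have $\lceil\sqrt n\rceil=\ell$. By a union bound over $w$ and $n$, inequality (3) fails with probability at most
$$\sum_{\ell\ge1}\frac{2\ell-1}{\ell}\,(14+1)\,\beta^\ell\le\frac{30\beta}{1-\beta}\le31\beta.\qquad∎$$

### 4.3 Putting the Pieces Together

The final loop of Algorithm 2 is median elimination [Even-Dar et al. 2006]. Since $V$ is not a mean, we verify the guarantee in the appendix.

**Claim 4.5.** *On a nonempty list of at most $L$ candidates, the final loop draws $O(L)$ batches. With probability at least $1-4\beta$, its output has score $V$ within 4 of the smallest score on the list.*

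*Proof of Theorem 4.1.* We analyze Explore without the cap, and count reaching the cap as a failure.

**The search is small.** Consider a call to Explore with $|S|=r$ and $|G|=k-j$. Let $F_j(r)$ be the largest possible sum of $|S|$ over this call and its descendants, and set $F_0=0$. The policies recorded in one call have distinct sizes in $[r]$, so
$$F_j(r)\le r+\sum_{i=1}^rF_{j-1}(i).$$
By induction, $F_j(r)\le\sum_{i=1}^r\binom{i+j-1}{j-1}=\binom{r+j}{j}-1$. The sum of $|S|$ over all calls is therefore less than $L$, and so is the number of candidates.

Apply Claim 4.3 to each call, conditioned on the history before it. The search uses at most $2L$ batches plus a nonnegative excess of expectation at most $28\beta L$. By Markov's inequality, it exceeds $3L$ batches with probability at most $28\beta$.

**Some candidate is good.** Follow the first critical pairs down the recursion. That is, let $(S_1,w_1)$ be the first critical pair of the root call. If $w_j\ne\bot$ and $j<k$, let $(S_{j+1},w_{j+1})$ be the first critical pair of Explore$(S_j,\{w_1,\dots,w_j\})$. By Claim 4.4, every $S_j$ contains $S^*$, and with probability at least $1-31k\beta$ all these pairs satisfy (3). Assume they do.

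Let $\theta$ be the $k$th largest probability under $P_{S^*}$. The sequence $w_1,w_2,\dots$ either ends in $\bot$ or consists of $k$ distinct passwords. In both cases some $j$ has $P_{S^*}(w_j)\le\theta$. Put $G=\{w_1,\dots,w_{j-1}\}\subseteq\mathcal A_{S^*}$. By (1) and (3),
$$P_{S_j}(v)\le P_{S^*}(v)\ \text{ for }v\in G,\qquad P_{S_j}(v)+\lambda\le e^{8\alpha}(\theta+\lambda)\ \text{ for }v\notin G.$$

Let $W$ be any set of $k$ passwords, and let $i=|W\cap G|$. The mass $P_{S^*}(W\cap G)$ is at most the sum of the $i$ largest probabilities under $P_{S^*}$. Each of the next $k-i$ probabilities is at least $\theta$. Hence
$$P_{S_j}(W)+k\lambda\le e^{8\alpha}\big(P_{S^*}(W\cap G)+(k-i)\theta+k\lambda\big)\le e^{8\alpha}(\mathrm{OPT}+k\lambda).$$
So the candidate $S_j$ satisfies $V(S_j)\le V(S^*)+8$.

**The output is good.** Together with Claim 4.5, the failure probabilities sum to at most $(28+31k+4)\beta<\delta$. If no failure occurs, the output $S$ has $V(S)\le V(S^*)+12$. Since $e^{12\alpha}=e^{\gamma/2}\le1+\gamma$,
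$$p(k,S)\le(1+\gamma)\,\mathrm{OPT}+\gamma k\lambda=(1+\gamma)\,\mathrm{OPT}+\epsilon.$$

The cap and Claim 4.5 limit the algorithm to $O(Ls)$ samples, which is the stated bound. The remaining work consists of counting, sorting, and at most $m$ membership queries per recorded pair. ∎

**Corollary 4.6.** *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. With probability $1-\delta$:*

*(a) A $(1,\epsilon)$-approximation can be found from $O\big(k\binom{m+k}{k}\epsilon^{-2}\log(k/\delta)\big)$ samples.*

*(b) For $c\ge1$ and $d=\lceil k/c\rceil$, a $(c,\epsilon)$-approximation can be found from $O_k(m^d\epsilon^{-2}\log(1/\delta))$ samples. If $k/c$ is not an integer, $O_{k,c}(m^d\epsilon^{-1}\log(1/(\epsilon\delta)))$ samples suffice.*

*Proof.* For (a), set both accuracy parameters in Theorem 4.1 to $\epsilon/2$ and use $\mathrm{OPT}\le1$.

For (b), inequality (2) shows that a $(c',\epsilon')$-approximation for $d$ guesses is a $(c'k/d,\ \epsilon'k/d)$-approximation for $k$ guesses. The first bound follows from (a) with $d$ guesses and error $\epsilon/k$. If $k/c$ is not an integer, then $cd/k>1$. In that case apply Theorem 4.1 with $d$ guesses, $\gamma=\min\{1,cd/k-1\}$, and additive error $\gamma\epsilon/k$. ∎

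## 5. Sampling Lower Bounds

Both constructions hide a set of $d$ rules in the parity of a user's random bits. A sample reveals at most the position of the first 1 among the queried bits. We show that its information, summed over *all* possible hidden sets, is bounded independently of $m$.

Fix $0<\eta<1$. Let $\mu_0$ be uniform on $\{0,1\}^n$, and for nonempty $H\subseteq[n]$ let
$$\mu_H(x)=2^{-n}\Big(1+\eta\,(-1)^{\sum_{i\in H}x_i}\Big).$$
For $I=\{i_1<i_2<\cdots\}\subseteq[n]$, let $f_I(x)$ be the least $i\in I$ with $x_i=1$, or $\infty$ if there is none. Under $\mu_0$, outcome $i_r$ has probability $2^{-r}$ and outcome $\infty$ has probability $2^{-|I|}$.

Each outcome corresponds to a subcube, and the parity term averages to zero on a subcube unless all coordinates of $H$ are fixed. This gives the law of $f_I$ under $\mu_H$:

- **(P1)** If $H\not\subseteq I$, the law is the same as under $\mu_0$.
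- **(P2)** If $H\subseteq I$ and $\max H=i_r$, outcomes before $i_r$ keep their probabilities. The probability of $i_r$ is multiplied by $1-\eta$. The probability of each later outcome, including $\infty$, is multiplied by $1+\eta$.

**Lemma 5.1.** *Fix the rules, and let $\mathcal F$ be a nonempty family of $d$-subsets of $[n]$, with $d\ge1$. Suppose that ranking distributions $\mathcal D_0$ and $\mathcal D_H$, for $H\in\mathcal F$, have the following properties.*

1. *For each policy $S$ there is a set $I(S)\subseteq[n]$ such that a sample from $P_S$ is generated as follows. With probability $\rho$ it is a randomized function of $f_{I(S)}(x)$, where $x\sim\mu_0$ or $x\sim\mu_H$ respectively. Otherwise it comes from a background distribution. The function and the background distribution depend only on $S$.*
2. *Each policy is a $(c,\epsilon)$-approximation under $\mathcal D_H$ for at most $|\mathcal F|/4$ sets $H$.*

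*If an algorithm draws at most $T$ samples and finds a $(c,\epsilon)$-approximation with probability at least $1-\delta$ under every $\mathcal D_H$, where $\delta\le1/8$, then*
$$T\ge\frac{|\mathcal F|\,\ln\frac1{4\delta}}{4\rho\,\ln\frac1{1-\eta^2}}.$$

*Proof.* Put $\kappa=\ln\frac1{1-\eta^2}$. In case (P2), outcome $i_r$ has $\mu_0$-probability $2^{-r}$, and so do all later outcomes together. Hence $\mathrm{KL}\big(f_I(\mu_0)\,\|\,f_I(\mu_H)\big)=2^{-r}\kappa$. In case (P1) this divergence is zero.

There are $\binom{r-1}{d-1}$ sets $H\subseteq I$ of size $d$ with maximum $i_r$. So for every $I$,
$$\sum_{H\in\mathcal F}\mathrm{KL}\big(f_I(\mu_0)\,\|\,f_I(\mu_H)\big)\le\kappa\sum_{r\ge d}\binom{r-1}{d-1}2^{-r}=\kappa.$$
The last sum equals 1 because its terms give the distribution of the time of the $d$th head in fair coin tosses.

By convexity and data processing, the corresponding sum for one password sample is at most $\rho\kappa$, whichever policy is queried. Let $\mathbb P_0$ and $\mathbb P_H$ be the laws of the algorithm's whole transcript, including its coins. The chain rule expresses each $\mathrm{KL}(\mathbb P_0\|\mathbb P_H)$ as an expectation, under the same law $\mathbb P_0$, of a sum of one-sample divergences. Thus
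$$\sum_{H\in\mathcal F}\mathrm{KL}(\mathbb P_0\|\mathbb P_H)\le T\rho\kappa.$$

Let $E_H$ be the event that the output is a $(c,\epsilon)$-approximation under $\mathcal D_H$. Property 2 gives $\sum_H\mathbb P_0(E_H)\le|\mathcal F|/4$. So at least half of the sets $H$ have $\mathbb P_0(E_H^c)\ge1/2$, whereas $\mathbb P_H(E_H^c)\le\delta$. For each of them, data processing gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_H)\ge\tfrac12\ln\tfrac1\delta-\ln2=\tfrac12\ln\tfrac1{4\delta}.$$
Summing over these sets proves the lemma. ∎

### 5.1 Nearly Optimal Policies: $m^k$ Samples Are Necessary

**Theorem 5.2.** *Let $m\ge\max\{4,k+1\}$, $0<\epsilon\le\gamma\le2^{-k-4}$ and $\delta\le1/8$. Any algorithm that finds a $(1+\gamma,\epsilon)$-approximation with probability $1-\delta$ on all instances with $m$ rules needs at least*
$$\binom mk\frac{\ln(1/(4\delta))}{72\cdot4^k\,\gamma\epsilon}$$
*samples. In particular, the bound with $\gamma=\epsilon$ applies to $(1,\epsilon)$-approximation.*

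*Proof.* Set $n=m+k$, $\rho=\epsilon/\gamma$ and $\eta=3\cdot2^k\gamma<1/3$. Let $\mathcal F$ consist of all $k$-subsets of $[m]$. The passwords are $a_1,\dots,a_{m+k}$ and a pool $B$ of at least $2^{k+1}/\rho$ others. The rules are
$$R_i=\{a_i\}\cup\{a_{m+1},\dots,a_{m+k}\}\cup B\qquad(i\in[m]).$$

With probability $\rho$, a user draws $x$, lists the passwords $a_i$ with $x_i=1$ in increasing order of $i$, and then lists a uniformly random member of $B$. Otherwise she starts with a uniformly random member of $B$. Property 1 holds with $I(S)=S\cup\{m+1,\dots,m+k\}$.

Consider $\mathcal D_H$, and let $J(S)$ be the set of the $k$ smallest elements of $I(S)$. If $J(S)\neq H$, then by (P1) and (P2) the passwords indexed by $J(S)$ have total probability $\rho(1-2^{-k})$. So $p(k,S)\ge\rho(1-2^{-k})$.

Under the policy $S=H$, the passwords indexed by $H$ have probabilities $\rho2^{-r}$ for $1\le r<k$, and $\rho2^{-k}(1-\eta)$. Every other password has probability at most $\rho2^{-k-1}(1+\eta)\le\rho2^{-k}(1-\eta)$. Therefore
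$$\mathrm{OPT}\le\rho(1-2^{-k})-\rho2^{-k}\eta=\rho(1-2^{-k})-3\epsilon.$$
Since $\gamma\,\mathrm{OPT}\le\gamma\rho=\epsilon$, every $(1+\gamma,\epsilon)$-approximation must have $J(S)=H$. Each policy thus succeeds for at most one $H$. As $|\mathcal F|\ge m\ge4$, property 2 holds.

The bound now follows from Lemma 5.1, because $\rho\ln\frac1{1-\eta^2}\le2\rho\eta^2=18\cdot4^k\gamma\epsilon$. ∎

### 5.2 Larger Approximation Factors: $m^{\lceil k/c\rceil}$ Samples Are Necessary

The next construction has two groups of rules. One type of user penalizes a policy for each rule it takes from the first group. A second type crowds onto a single password when few such rules are active, unless the policy selects the hidden set. That set also includes one rule from the second group, which incurs no penalty but must still be found.

**Theorem 5.3.** *Fix $k\ge1$ and $c\ge1$, and let $d=\lceil k/c\rceil$. There are $\epsilon_0,m_0>0$, depending only on $k$ and $c$, such that the following holds for $\epsilon\le\epsilon_0$, $m\ge m_0$ and $\delta\le1/8$. Any algorithm that finds a $(c,\epsilon)$-approximation with probability $1-\delta$ on all instances with $m$ rules needs $\Omega_{k,c}(m^d\epsilon^{-1}\log(1/\delta))$ samples.*

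*Proof.* Since $c(d-1)<k$, we can fix $0<q\le2^{-k}/k$ small enough that
$$\Delta=1-(1-q)^k-c(d-1)q>0.$$
Set $\epsilon_0=\Delta/8$, $\rho=4\epsilon/\Delta\le1/2$ and $\eta=1-\Delta/(4c)$. Define the threshold
$$\tau=\rho\big(1-(1-q)^k\big)\le\rho kq\le\rho2^{-k}.$$

Let $n=m$ and $h=\lfloor m/2\rfloor$. The family $\mathcal F$ consists of the subsets of $[m]$ with $d-1$ elements in $[h]$ and one element above $h$. Thus $|\mathcal F|=\binom h{d-1}(m-h)=\Omega_k(m^d)$ for large $m$.

The passwords are $a_1,\dots,a_m$, $b$, and the members of disjoint pools $B_0,\dots,B_m$, each of size at least $ck/\epsilon$. The rules are $R_i=\{a_i,b\}\cup B_i\cup B_0$. There are three types of users, and all choices from pools are uniform.

- *Type 1, with probability $\rho$.* For $i=1,\dots,h$ in order, the user lists $a_i$ independently with probability $q$. She then lists a member of $B_0$.
- *Type 2, with probability $\rho$.* The user draws $x$. For $i=1,\dots,h$, she lists a member of $B_i$ if $x_i=1$. Next, for $i=h+1,\dots,m$, she lists $a_i$ if $x_i=1$ and a member of $B_i$ otherwise. She then lists $b$.
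- *Type 3, with probability $1-2\rho$.* The user starts with a member of $B_0$.

Given $S$, let $t$ be its least element above $h$, if there is one. Let $I(S)$ consist of $S\cap[h]$, together with $t$ if it exists. A type 2 user chooses:

- a member of $B_i$, if $f_{I(S)}(x)=i\le h$;
- the password $a_t$, if $f_{I(S)}(x)=t$;
- a member of $B_t$, or $b$ when $t$ does not exist, if $f_{I(S)}(x)=\infty$.

So property 1 holds.

Now consider $\mathcal D_H$. Under the policy $H$, each of the $d-1$ allowed passwords $a_i$ with $i\le h$ has probability at most $\rho q$. By (P2), the password $a_t$ has probability $\rho2^{-d}(1-\eta)\le\epsilon/c$. Nobody chooses $b$, and any $k$ pool passwords have total probability at most $\epsilon/c$. Hence
$$c\cdot\mathrm{OPT}+\epsilon\le c\rho(d-1)q+3\epsilon<c\rho(d-1)q+\rho\Delta=\tau.$$

This rules out two kinds of policies.

- If $|S\cap[h]|\ge k$, the first $k$ allowed passwords $a_i$ have total probability $\tau$.
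- If $|S\cap[h]|<k$ and $H\not\subseteq I(S)$, then by (P1) the password $a_t$ (or $b$, if $t$ does not exist) has probability $\rho2^{-|I(S)|}\ge\rho2^{-k}\ge\tau$.

Every $(c,\epsilon)$-approximation therefore has $|I(S)|\le k$ and $H\subseteq I(S)$. Each policy succeeds for at most $2^k$ sets $H$, which gives property 2 for large $m$. Since $\eta$ and $\Delta$ depend only on $k$ and $c$, Lemma 5.1 yields the theorem. ∎

## 6. Discussion

**What does approximation buy?** By Corollary 4.6 and Theorem 5.3, for small $\epsilon$ the best exponent of $m$ for factor $c$ is obtained simply by optimizing against $\lceil k/c\rceil$ guesses. In particular, no constant factor can be achieved with $\mathrm{poly}(m,k,1/\epsilon)$ samples, even with unlimited computation.

**Worst case and practice.** The lower bounds use carefully correlated preferences and do not predict the cost of a typical user study. We have not optimized the constants in Algorithm 2 or evaluated it on password data.

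**Open questions.**

1. When $c>1$ and $k/c$ is an integer, our bounds differ by a factor of $1/\epsilon$. What is the right dependence on $\epsilon$?
2. Is the extra logarithmic factor in the second and third rows of Table I necessary?
3. Theorem 5.2 requires $\epsilon\le2^{-k-4}$. What is the optimal exponent of $m$ when $\epsilon$ is fixed and $k$ grows?

## Appendix A. Deferred Proofs

**Claim 4.2 (restated).** *Let $0<u\le1$ and $\ell\ge1$. If $\hat p$ is the mean of $n\ge\ell s/u^2$ independent Bernoulli$(p)$ variables, then $\Pr[|\sigma(\hat p)-\sigma(p)|\ge u]\le p\beta^\ell$.*

*Proof.* Put $t=\alpha u/4$, $x=nt^2$ and $Y=tn(\hat p-p)$. The choice of $s$ gives
$$x\lambda\ge\ell\ln\frac1{\lambda\beta}\ge1.$$
We have $|\ln(1+y)|\le2|y|$ for $|y|\le1/2$. So if $|\hat p-p|<2t(p+\lambda)$, then $|\sigma(\hat p)-\sigma(p)|<4t/\alpha=u$. It is therefore enough to bound $\Pr[|Y|\ge2z]$, where $z=x(p+\lambda)\ge1$.

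The binomial moment generating function satisfies
$$\mathbb Ee^{\pm Y}\le\exp\big(np(e^{\pm t}-1\mp t)\big)\le e^{xp}.$$
Hence $\mathbb E[\cosh Y-1]\le e^{xp}-1\le xp\,e^{xp}$. For $z\ge1$ we also have
$$\cosh(2z)-1=\tfrac12e^{2z}(1-e^{-2z})^2\ge e^{2z-1}.$$
Markov's inequality, applied to the nonnegative variable $\cosh Y-1$, gives
$$\Pr[|Y|\ge2z]\le xp\,e^{1-xp-2x\lambda}\le\frac p\lambda\big(x\lambda\,e^{1-x\lambda}\big)e^{-x\lambda}\le\frac p\lambda(\lambda\beta)^\ell\le p\beta^\ell.$$
Here we used $ye^{1-y}\le1$ and $\lambda\le1$. ∎

**Claim 4.5 (restated).** *On a nonempty list of at most $L$ candidates, the final loop of Algorithm 2 draws $O(L)$ batches. With probability at least $1-4\beta$, its output has score $V$ within 4 of the smallest score on the list.*

*Proof.* If stage $i$ takes place, the list has at least two and at most $\lceil L/2^{i-1}\rceil$ entries. It therefore has at most $4L/2^i$ entries. The total cost is at most $4L\sum_ii^52^{-i}=O(L)$ batches.

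Fix stage $i$, and apply Claim 4.2 with $u=i^{-2}$ and $\ell=i$. For a given entry $S$, with probability at least $1-\beta^i$, every quantity $P_S(w)+\lambda$ is estimated within a factor $e^{\alpha u}$. Since
$$p(k,S)+k\lambda=\max_{|W|=k}\sum_{w\in W}\big(P_S(w)+\lambda\big),$$
this implies $|\hat V(S)-V(S)|\le u$. Call the entry *misestimated* if $|\hat V(S)-V(S)|>u$.

Fix an entry with the smallest true score. It is misestimated with probability at most $\beta^i$. By Markov's inequality, at least half of all entries are misestimated with probability at most $2\beta^i$.

Suppose neither event occurs. If the best entry is discarded, then some survivor is not misestimated and has an estimate no larger than that of the best entry. So the smallest true score on the list rises by at most $2i^{-2}$ in this stage.

Over all stages, the smallest score rises by at most $2\sum_ii^{-2}<4$, except with probability $\sum_i3\beta^i\le4\beta$. ∎
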